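# A Matching Lower Bound for Identifying Strongly Separable Gaussian Graphical Models with a Small Margin

Claude

*Autonomous unpublished manuscript*

## Abstract

Soh and Tatikonda (2018) decide whether a $p$-dimensional Gaussian graphical model (GGM) is strongly $k$-separable from $O(\beta^{-2}k\log p)$ samples. Here the covariance matrix has norm at most one, and every nonzero conditional covariance of order at most $k$ has size at least $\beta$. Their algorithm needs only a weaker *margin* condition, which asks for one such conditional covariance across each cut of order at most $k$ that an edge crosses.

Let $h=\min(p,1/\beta)$, and suppose that $k\ge60$ and that $h$ exceeds a fixed power of $k$. Under the margin condition, we prove that every procedure needs $\Omega(\beta^{-2}k\log h)$ samples. Their algorithm is therefore minimax optimal in this range when the margin is polynomially small in $p$. The same bound holds for learning a graph known to be strongly $k$-separable, and for detecting a generalized feedback vertex set of size at most $k$. Under the original, stronger condition, we show in the same range that finding all conditional independence relations of order at most $k$ takes $\Theta(\beta^{-2}(\log p+k\log h))$ samples.

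## 1 Introduction

A Gaussian graphical model describes a Gaussian vector by the graph of nonzero entries in its precision matrix. Many algorithms learn this graph by testing conditional independence given sets of at most $k$ variables. There are about $p^{k+2}$ such tests, so at signal strength $\beta$ a union bound asks for order $\beta^{-2}k\log p$ samples. Arguments of this kind appear in Kalisch and Bühlmann (2007), Anandkumar et al. (2012) and Amini et al. (2022).

Soh and Tatikonda (2018) use these tests to check sparsity without assuming it. They introduce strongly $k$-separable graphs, in which no two nodes are joined by more than $k$ internally disjoint paths. Their algorithm decides whether an arbitrary GGM has such a graph, and learns the graph if it does. They extend it to generalized feedback vertex sets (FVSs). Their sample sizes again come from the union bound.

The known lower bounds for weak signals lack the factor $k$. They have order $\log p$ divided by the squared signal strength, both for graph selection (Wang et al., 2010) and for testing graph properties (Neykov et al., 2019). This rate is attained for strongly faithful polytrees and polyforests (Wang et al., 2024; Gao et al., 2025). For degree bounded graphs, Misra et al. (2020) attain it up to a factor of the degree. Korhonen et al. (2024) give lower bounds on the order and number of tests for graphs of bounded pairwise connectivity, but their tests are answered by an oracle. To our knowledge, the product $\beta^{-2}k\log p$ has not been shown to be necessary in any of these problems.

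In this paper we show that it is necessary for strong separability. We first observe that the algorithm of Soh and Tatikonda does not need every nonzero conditional covariance to be large, a condition we call a *gap*. One large conditional covariance per cut suffices, and we call this a *margin*. We then construct exponentially many strongly $k$-separable GGMs with margin $\beta$, all within divergence $O(\beta^2)$ of one GGM that is not even $k$-separable. For $k\ge60$ and $h=\min(p,1/\beta)\ge k^C$, this gives
$$n\ \ge\ c\,\beta^{-2}k\log h .$$
The bound matches their sample size whenever $\beta\le p^{-a}$ for a fixed $a>0$. This includes high-dimensional cases such as $\beta=p^{-1/10}$, where $n$ is much smaller than $p$.

Under the gap condition we prove a different statement. We find the exact order of the number of samples needed to answer all the independence tests, which is the step on which their guarantees rest. We do not claim that the identification decision alone needs the factor $k$ under the gap condition. We also make no claim about identifying degree bounded graphs.

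Two ingredients have precedents. Using a sparsity budget to force a combinatorial choice is familiar from hardness proofs for sparse approximation (Natarajan, 1995). Nearly noiseless copies carry linear constraints through a sparse precision matrix in Kelner et al. (2021).

Section 2 gives the definitions, the upper bound and a code used throughout. Section 3 builds a banded GGM from the code. Section 4 proves the lower bound for strong separability, and Section 5 extends it to generalized FVSs. Section 6 treats the gap condition, and Section 7 concludes.

## 2 Preliminaries

Let $X\sim\mathcal N(0,\Sigma)$ be indexed by a set $\mathcal V$ of $p$ nodes, with $\Sigma$ positive definite and $\Omega=\Sigma^{-1}$. The graph $\mathcal G$ joins $a\neq b$ when $\Omega_{ab}\ne0$. We write $\Sigma(a,b\mid S)$ for the conditional covariance of $X_a$ and $X_b$ given $X_S$, and call $|S|$ its order. These numbers are the entries of
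$$\Sigma_{S^c\mid S}=(\Omega_{S^c})^{-1}.\tag{1}$$

The norm of a matrix is its spectral norm, and $\lambda_{\max}=\|\Sigma\|$. The norm of a centered random variable is its standard deviation. The letters $c$ and $C$ denote positive absolute constants. We state sample sizes for $\lambda_{\max}\le1$ and $\beta\le 1$. For a general scale, replace $\beta$ by $\beta/\lambda_{\max}$.

A procedure *succeeds* on a class of GGMs if it is correct with probability at least $2/3$ on each of them. It may know the parameters of the class.

**Definition 1** (Soh and Tatikonda, 2018). A graph is *$k$-separable* if any two nonadjacent nodes can be separated by deleting at most $k$ other nodes. It is *strongly $k$-separable* if, in addition, the ends of any edge can be separated by deleting that edge and at most $k-1$ other nodes. A *$k$-generalized FVS* is a node set whose deletion leaves a strongly $k$-separable graph.

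A pair meets these requirements whenever one of its nodes has degree at most $k$.

### 2.1 Gaps and Margins

A *cut* is a partition $(A,S,B)$ of $\mathcal V$ with $A$ and $B$ nonempty. Its *order* is $|S|$, and its *strength* is $\max_{a\in A,b\in B}|\Sigma(a,b\mid S)|$. An edge *crosses* the cut if it joins $A$ to $B$.

**Definition 2.** A GGM has *gap $\beta$ at order $k$* if every $\Sigma(a,b\mid S)$ with $a\ne b$ and $|S|\le k$ is zero or at least $\beta$ in absolute value. It has *margin $\beta$ at order $k$* if every cut of order at most $k$ has strength zero or at least $\beta$.

The gap is the hypothesis of Soh and Tatikonda. They write it for $|S|=k$, and we include the smaller sets because their algorithms test these too. A gap implies the same margin. Adding independent isolated nodes affects neither condition.

**Lemma 1.** *A cut that no edge crosses has strength zero. A cut crossed by an edge $(a,b)$ has strength at least $|\Omega_{ab}|/(p\|\Omega\|^2)$.*

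*Proof.* Put $\Gamma=\Sigma_{S^c\mid S}$. The $(A,B)$ block of $\Omega_{S^c}\Gamma=I$ gives $\Omega_{AB}=-\Omega_A\Gamma_{AB}\Gamma_B^{-1}$. The two outer factors are invertible and have norm at most $\|\Omega\|$. Also, $\|\Gamma_{AB}\|$ is at most $p$ times the strength. ∎

**Example 1.** Let $\Omega=3I-H$, where $H$ is the adjacency matrix of a path. Then $\lambda_{\max}\le1$ and $\Sigma_{S^c\mid S}=\sum_{j\ge0}3^{-j-1}(H_{S^c})^j$. This GGM has margin $1/9$ at every order, while its gap is at most $(2/3)^{p-1}$.

### 2.2 Sample Analysis

Let $\widehat\Sigma(a,b\mid S)$ be the unbiased sample conditional covariance from $n>|S|$ samples. It is distributed as the average of $n-|S|$ independent products of two centered Gaussians with covariance matrix $\Sigma_{\{a,b\}\mid S}$. If $\lambda_{\max}\le1$, Bernstein's inequality gives
$$\mathbb P\big(|\widehat\Sigma(a,b\mid S)-\Sigma(a,b\mid S)|\ge\beta/2\big)\le2e^{-c(n-|S|)\beta^2}.\tag{2}$$

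The next statement is the guarantee of Soh and Tatikonda with the gap weakened to a margin.

**Proposition 1.** *Suppose $\lambda_{\max}\le1$, the margin at order $k+\ell$ is $\beta$, and $n\ge C\beta^{-2}((k+\ell)\log p+\log(1/\epsilon))$. With probability at least $1-\epsilon$, thresholding at $\beta/2$ finds every $k$-generalized FVS $F$ of size at most $\ell$, together with $\mathcal G-F$. For $\ell=0$, it decides strong $k$-separability and recovers $\mathcal G$ when the answer is yes.*

*Proof.* By (2), we may assume that all estimates of order at most $k+\ell$ have error below $\beta/2$. Given $S$, join $a,b\notin S$ when $|\widehat\Sigma(a,b\mid S)|\ge\beta/2$. Joined nodes lie in the same component of $\mathcal G-S$. Conversely, a cut with middle set $S$ and no joined pair across it has strength below $\beta$, so no edge crosses it. We therefore know the components of $\mathcal G-S$.

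The algorithms of Soh and Tatikonda use only these components. Indeed, $S$ separates $a$ from $b$ after any edge $(a,b)$ is deleted exactly when the component of $a$ in $\mathcal G-S-b$ is disjoint from that of $b$ in $\mathcal G-S-a$. So deletions of at most $k$ nodes decide strong $k$-separability. In a strongly $k$-separable graph, the edges are the pairs that no such deletion separates. Apply this to each $\mathcal G-F$. ∎

### 2.3 Codewords

Fix an integer $r\ge1$ and a prime $q\ge(40r)^4$. Exponents written $O(1)$ are absolute constants.

**Lemma 2.** *There is a set $\mathcal M$ of $m$ symbols, with $q\le m\le q^3$, and a map $\phi:\mathcal M\to\mathbb Z^{3r}$ with entries at most $rq^2$ in absolute value, as follows. Each symbol has a position in $\{1,\dots,2r\}$. Write $\phi(T)=\sum_{s\in T}\phi(s)$, and call $T\subseteq\mathcal M$ a codeword if $|T|=2r$ and $\phi(T)=0$. Then:*

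*(a) There are $q^r$ codewords. Each has one symbol in every position, and distinct codewords share fewer than $r$ symbols.*

*(b) For independent uniform codewords $T,T'$, we have $\mathbb E\,q^{|T\cap T'|/4}\le e^{1/20}$.*

*Proof.* Take a Reed–Solomon code of length $2r$ and dimension $r$ over $\mathbb F_q$. Any $r$ of its coordinates take each possible value on exactly one word. Write its words as $(x,Px)$, and view $P$ as an integer matrix with entries in $[0,q)$ and columns $P_1,\dots,P_r$.

The symbols are integer pairs $(j,z)$ with position $j$, where $0\le z<q$ for $j\le r$ and $0\le z<rq^2$ for $r<j\le 2r$. The first $2r$ coordinates of $\phi(j,z)$ are $e_j-e_{j+1}$, with indices taken cyclically. The last $r$ coordinates are $zP_j$ if $j\le r$, and $-ze_{j-r}$ otherwise.

The first coordinates force a codeword to have one symbol per position. The last ones force its values to be $(x,Px)$ over the integers, with $x\in\{0,\dots,q-1\}^r$ arbitrary. Reducing modulo $q$ gives (a).

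The same reduction shows that $T$ and $T'$ agree on a given set $I$ of positions with probability at most $q^{-\min(|I|,r)}\le q^{-|I|/2}$. Hence
$$\mathbb E\,q^{|T\cap T'|/4}\le\sum_I(q^{1/4}-1)^{|I|}q^{-|I|/2}\le(1+q^{-1/4})^{2r}\le e^{1/20}.\qquad∎$$

We use the code through the second moment method and Fano's inequality (see Tsybakov, 2009).

**Lemma 3.** *Let $\mathbb P_0$ be a distribution, and for each codeword $T$ let $\mathbb P_T$ have density $L_T$ with respect to it. Suppose that*
$$\log\mathbb E_0[L_TL_{T'}]\le\theta^2\Big(\frac{|T\cap T'|}{r}+\frac1q\Big)\quad\text{for all }T,T'.\tag{3}$$
*If $n\le r\log q/(12\theta^2)$, then no procedure with $n$ samples succeeds in testing $\mathbb P_0$ against the family $\{\mathbb P_T\}$, or in recovering $T$.*

*Proof.* Compare the uniform mixture of the $\mathbb P_T^n$ with $\mathbb P_0^n$. By Lemma 2(b),
$$1+\chi^2=\mathbb E_{T,T'}(\mathbb E_0L_TL_{T'})^n\le q^{r/(12q)}\,\mathbb E\,q^{|T\cap T'|/12}\le e^{1/10}.$$
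The total variation distance is at most $\frac12\sqrt{\chi^2}<1/3$. So the two errors of any test sum to more than $2/3$.

Next, $\mathrm{KL}(\mathbb P_T^n\|\mathbb P_0^n)\le n\log\mathbb E_0L_T^2\le3n\theta^2\le\frac14\log q^r$. By Fano's inequality, every estimator of $T$ has average error at least $3/4-\log2/\log q^r>1/3$. ∎

## 3 Banded GGMs

We first build a regression problem with many sparse responses that are hard to tell apart. Each response has a large part and a small part. The large part is almost the same for all responses, and $4r$ variables can explain it only if they spell a codeword. The small part depends on the codeword. A single fixed variable detects it whenever the wrong codeword is used.

**Lemma 4.** *There is a GGM $X_1,\dots,X_N$, with $q\le N\le q^{O(1)}$, and linear forms $y_0$ and $y_T$ in these variables, one for each codeword $T$, with the following properties.*

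*(a) The covariance matrix has norm at most $2$. The precision matrix has norm at most $q^{O(1)}$. Its nonzero off-diagonal entries are at least $1/q$ in absolute value and lie within distance $9r+3$ of the diagonal.*

*(b) The coefficients of the forms have size at most $q^{O(1)}$. The $y_T$ have distinct supports of size $4r$, and $y_0$ has support of size $4r+1$.*

*(c) Let $y$ be one of the forms, and let $S$ be a set of at most $4r$ indices that does not contain its support. Then $|\operatorname{Cov}(y,X_x\mid X_S)|\ge1/5$ for some $x\notin S$.*

*(d) $\big|\operatorname{Cov}(y_T-y_0,\,y_{T'}-y_0)-|T\cap T'|/(2r)\big|\le q^{-2}$ for all $T,T'$.*

*Proof.* Start from the following independent standard Gaussians:

- $9r+1$ *sources*, namely $Z_0$, the $Z_{j,i}$ for $1\le j\le2r$ and $1\le i\le3$, and the coordinates of $K\in\mathbb R^{3r}$;
- one variable $W_s$ for each symbol $s$;
- noise variables, each written $\xi$ and used only once.

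Number the symbols $1,\dots,m$, and let $0<\delta\le1/m$. For each symbol $s$ we make a *layer* of $9r+3$ variables. It contains a copy $Z^s$ of each source $Z$, where $Z^1=Z$ and $Z^{s+1}=Z^s+\delta\xi$. With $j$ the position of $s$, it also contains
$$U_s=W_s+\frac{Z_0^s}{\sqrt{2r}},\qquad U'_s=\sum_{i=1}^3Z^s_{j,i}+\langle\phi(s),K^s\rangle-U_s+\delta\xi .$$
List the layers consecutively, each in the same internal order.

The total variance is at most $q^{O(1)}$, uniformly in $\delta$. Choose $\sigma=q^{-O(1)}$ so that $\sigma^2$ times this bound is at most one. The $X_x$ are the listed variables multiplied by $\sigma$, except that $Z_0^1=Z_0$ is left unscaled. Their total variance is at most $2$.

For a set $T$ of symbols, let $S(T)=\{U_s,U_s':s\in T\}$. For a codeword $T$, put
$$Y_T=\sum_{s\in T}(U_s+U'_s),\qquad \bar U_T=\frac1{\sqrt{2r}}\sum_{s\in T}U_s,\qquad \bar W_T=\frac1{\sqrt{2r}}\sum_{s\in T}W_s .$$
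Fix a codeword $T_0$, set $M=q^7/\sigma$, and define
$$y_T=MY_T+\bar U_T,\qquad y_0=MY_{T_0}+Z_0 .$$
This gives (b). We choose $\delta=q^{-O(1)}$ last, small enough for the estimates below.

*Property (a).* The quadratic form of the precision matrix is the sum of the squares of the underlying standard Gaussians. Each of these is a linear form either in the variables of one layer or in two consecutive copies of a source. This gives the bandwidth and the norm bound.

No two variables occur together in more than one of these forms, so there is no cancellation off the diagonal. Before scaling, each nonzero off-diagonal entry is therefore at least $1/\sqrt{2r}$ in absolute value. Scaling only increases it.

*Property (d).* Up to combinations of the noises $\xi$ of norm at most $\delta q^{O(1)}$, we have
$$Y_T\approx\sum_{j,i}Z_{j,i},\qquad \bar U_T\approx Z_0+\bar W_T,\qquad y_T-y_0\approx \bar W_T.\tag{4}$$
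The first relation uses $\phi(T)=0$. The last one gives (d) for small $\delta$.

*Property (c) when $S=S(T')$ for a codeword $T'$.* Let $R=\frac12(Z_0-\bar W_{T'})$. It is orthogonal to $U_s$ for $s\in T'$, and to $U_s+U'_s$ for all $s$. Hence it is orthogonal to $S$ and to every $Y_T$.

By (4), $Z_0-R\approx\frac12\bar U_{T'}$, which lies in the span of $S$. So the residual of $Z_0$ given $S$ is within $\delta q^{O(1)}$ of $R$. For $T\neq T'$, Lemma 2(a) gives
$$\operatorname{Cov}(y_T,R)=\frac12\Big(1-\frac{|T\cap T'|}{2r}\Big)\ge\frac14,\qquad\operatorname{Cov}(y_0,R)=\frac12 .$$
Thus (c) holds with $X_x=Z_0$ for small $\delta$.

*Property (c) for all other $S$.* We claim that each $Y_T$ is at distance at least $q^{-3}$ from the span of $S$. By the Cauchy–Schwarz inequality, it suffices to assign values to the underlying Gaussians, forming a vector of length at most $q^3$, so that all variables in $S$ vanish and $|Y_T|\ge1$. Values not mentioned below are zero.

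Call position $j$ *covered* if $S$ contains both $U_s$ and $U'_s$ for some $s$ in position $j$, or contains a copy of each of $Z_{j,1},Z_{j,2},Z_{j,3}$.

Suppose some position $j$ is not covered. Choose $i$ such that $S$ contains no copy of $Z_{j,i}$. Set $Z_{j,i}=1$, and set $W_s=1$ for each $s$ in position $j$ with $U'_s\in S$. Then $S$ vanishes and $Y_T=1$. The vector has length at most $\sqrt{1+m}\le q^3$.

Suppose instead that all $2r$ positions are covered. Since $|S|\le4r$, each is covered by exactly one pair, and $S$ contains nothing else. Thus $S=S(T')$ with $T'=\{s_1,\dots,s_{2r}\}$ and $s_j$ in position $j$. As $T'$ is not a codeword, some coordinate $\phi_d(T')$ is a nonzero integer. Set $K_d=1$ and $Z_{j,1}=-\phi_d(s_j)$ for all $j$. Then $S$ vanishes and $Y_T=-\phi_d(T')$. The vector has length at most $\sqrt{1+2r^3q^4}\le q^3$. This proves the claim.

Both $Z_0$ and $\bar U_T$ have norm at most $2$, so
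$$\operatorname{Var}(y\mid X_S)\ge(Mq^{-3}-2)^2\ge M^2q^{-6}/4 .$$
In the unscaled variables, the coefficients of $y$ have absolute sum at most $5rM$. Expand one factor of $\operatorname{Cov}(y,y\mid X_S)$ in these variables. Some variable outside $S$ must have conditional covariance with $y$ of size at least $M/(20rq^6)\ge1/\sigma$. After scaling, this is at least one. ∎

## 4 Strongly $k$-separable GGMs

Let $k\ge60$, $r=\lfloor k/60\rfloor$ and $t=4r$. We call the GGM of Lemma 4 the *core*, and we will attach a node $v$ to it by weak edges. A cut that isolated one of these edges could have very small strength. We therefore add a scaffold that makes it expensive to separate $v$ from a core node, while two core nodes remain cheap to separate.

**Definition 3.** A *track* is a path on $2N$ new nodes, with core node $x$ joined to its nodes $2x-1$ and $2x$. The *scaffold* consists of $t+1$ *free* tracks and $\lceil(k-t)/2\rceil$ *anchored* tracks. Exactly $k-t$ of the ends of the anchored tracks are joined to $v$. All the edges just described are *scaffold edges*.

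**Lemma 5.** *Let $\mathcal G$ consist of the scaffold, the edges of the core, and edges from $v$ to a set $J$ of core nodes.*

*(a) Suppose a set $S$ of at most $k$ other nodes separates $v$ from a core node $x$ in the scaffold. Then $S$ contains at most $t$ core nodes, and every core node outside $S$ is connected to $x$ by a scaffold path avoiding $S$.*

*(b) If $|J|=t$, then $\mathcal G$ is strongly $k$-separable.*

*(c) If $|J|=t+1$, then $\mathcal G$ is not $k$-separable.*

*Proof.* (a) On each anchored track, walk left from node $2x-1$ and right from node $2x$. This gives $k-t$ internally disjoint paths from $x$ to $v$. So $S$ has at most $t$ nodes off the anchored tracks. Some free track therefore avoids $S$, and it connects all remaining core nodes.

(b) Track nodes have degree at most $3$, and $v$ has degree $k$. It remains to consider core nodes $x<x'$. Delete $v$, node $2x$ of every track, and all core nodes within distance $9r+3$ of $x$ in the ordering, except $x$ and $x'$. The number of deleted nodes is at most
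$$1+\frac{k-4r+1}{2}+(4r+1)+2(9r+3)=\frac k2+20r+\frac{17}2\le k-1 .$$
Put the remaining core nodes up to $x$ and the track nodes before $2x$ on one side, and everything else on the other. The only possible edge between the sides is $(x,x')$.

(c) Take a core node $x\notin J$. If at most $k$ nodes separated $v$ from $x$, then by (a) some node of $J$ would survive and be connected to $x$. That node is adjacent to $v$, a contradiction. ∎

**Theorem 1.** *There is an absolute constant $C_0$ such that, for $0<\theta\le q^{-C_0}$, there are GGMs $\Sigma_0$ and $\Sigma_T$ on $p_0\le q^{C_0}$ nodes with the following properties.*

*(a) The graphs of the $\Sigma_T$ are distinct and strongly $k$-separable. The graph of $\Sigma_0$ is not $k$-separable.*

*(b) All of them have $\lambda_{\max}\le3$ and margin $\theta/6$ at order $k$.*

*(c) Their distributions satisfy (3).*

*Proof.* Let $\Omega^\circ$ be the precision matrix of the core together with independent standard Gaussians at $v$ and the track nodes. Then $\Omega^\circ\succeq I/2$. Let $H$ be the adjacency matrix of the scaffold. For $\tau$ equal to $0$ or a codeword, let $w_\tau$ be the coefficient vector of $y_\tau$. Define $\Sigma_\tau=\Omega_\tau^{-1}$ by
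$$\Omega_\tau=\Omega^\circ-E_\tau,\qquad E_\tau=\gamma H+\theta(e_vw_\tau^\top+w_\tau e_v^\top),\qquad\gamma=4p_0\|\Omega^\circ\|^2\theta .$$

We have $\eta:=\max_\tau\|E_\tau\|\le\theta q^{O(1)}$. For large $C_0$, it follows that $\gamma\le\eta\le1/q$ and $16\eta^2\le\theta/30$. In particular, $\Omega_\tau\succeq I/3$ and $\|\Omega_\tau\|\le2\|\Omega^\circ\|$.

*Property (a).* The core edges, the scaffold edges and the edges from $v$ to the core occupy different entries of $\Omega_\tau$. So Lemmas 4(b) and 5 apply.

*Property (b).* Consider a cut $(A,S,B)$ of order at most $k$ that some edge crosses. Core edges and scaffold edges have weight at least $\gamma$ in absolute value. If one of them crosses, the strength is at least $\theta$ by Lemma 1.

Otherwise we may assume that $v\in A$ and that some node in the support of $y_\tau$ lies in $B$. By Lemma 5(a), the set $S'$ of core nodes in $S$ has size at most $4r$, and all other core nodes lie in $B$.

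Put $\Gamma=(\Omega^\circ_{S^c})^{-1}$, so that $\|\Gamma\|\le2$. By (1) and the Neumann series,
$$\big\|(\Sigma_\tau)_{S^c\mid S}-\Gamma-\Gamma(E_\tau)_{S^c}\Gamma\big\|\le16\eta^2\le\theta/30 .$$
For a core node $x\in B$, we have $\Gamma_{vx}=0$ and
$$\big(\Gamma(E_\tau)_{S^c}\Gamma\big)_{vx}=\theta\operatorname{Cov}(y_\tau,X_x\mid X_{S'}),$$
where the covariance is computed in the core. By Lemma 4(c), the strength is at least $\theta/5-\theta/30=\theta/6$.

*Property (c).* The density $L_T$ is proportional to $\exp(X_vD_T)$, where $D_T=\theta(y_T-y_0)$. Under $\Omega^\circ$, the variable $X_v$ is standard and independent of the core, and Lemma 4(d) describes the $y_T-y_0$. Since $(1-2\eta)\Omega^\circ\preceq\Omega_0\preceq(1+2\eta)\Omega^\circ$, the variances and covariances of $X_v$ and the $y_T-y_0$ change by $O(\eta)$ when we pass to $\mathbb P_0$.

Now take all moments under $\mathbb P_0$. For a linear form $D$ of norm $O(\theta)$, write $\rho(D)=\operatorname{Cov}(X_v,D)$. A Gaussian integral gives
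$$\begin{aligned}\Lambda(D):=\log\mathbb E_0e^{X_vD}&=-\tfrac12\log\big[(1-\rho(D))^2-\operatorname{Var}X_v\operatorname{Var}D\big]\\&=\rho(D)+\tfrac12\big[\rho(D)^2+\operatorname{Var}X_v\operatorname{Var}D\big]+O(\theta^3).\end{aligned}$$
Therefore
$$\begin{aligned}\log\mathbb E_0[L_TL_{T'}]&=\Lambda(D_T+D_{T'})-\Lambda(D_T)-\Lambda(D_{T'})\\&=\rho(D_T)\rho(D_{T'})+\operatorname{Var}X_v\operatorname{Cov}(D_T,D_{T'})+O(\theta^3)\\&\le\theta^2\Big(\frac{|T\cap T'|}{2r}+q^{-2}+O(\eta+\theta)\Big).\end{aligned}$$
This implies (3) for large $C_0$. ∎

**Corollary 1.** *Let $k\ge60$ and $h=\min(p,1/\beta)\ge k^C$. Consider the GGMs on $p$ nodes with $\lambda_{\max}\le1$ and margin $\beta$ at order $k$. A procedure that succeeds in deciding strong $k$-separability on this class needs*
$$n\ge c\,\beta^{-2}k\log h .$$
*The same bound holds for recovering the graph when it is known to be strongly $k$-separable. If also $\beta\le p^{-a}$ for a fixed $a>0$, both problems have sample complexity $\Theta_a(\beta^{-2}k\log p)$.*

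*Proof.* Choose a prime $q$ between $\frac12h^{1/(C_0+1)}$ and $h^{1/(C_0+1)}$. For large $C$, it satisfies $q\ge(40r)^4$. Take $\theta=18\beta$, so that $\theta\le q^{-C_0}$ and $p_0\le p$.

Divide the covariance matrices of Theorem 1 by $3$, and add $p-p_0$ independent standard Gaussians. The resulting GGMs lie in the class, and Lemma 3 gives both lower bounds. Proposition 1 gives the upper bound. ∎

Because the graph of $\Sigma_0$ is not $k$-separable, the lower bound also applies to deciding ordinary $k$-separability. No restriction is placed on running time.

## 5 GGMs with Generalized FVSs

For generalized FVSs the margin must hold at the higher order $k+\ell$. We arrange this by adding $\ell$ nodes that every weak cut has to contain.

**Theorem 2.** *Let $k\ge60$ and $1\le\ell\le k$. Theorem 1 remains true with the margin taken at order $k+\ell$ and with (a) replaced by the following: the graph of each $\Sigma_T$ has a $k$-generalized FVS of size $\ell$, and the graph of $\Sigma_0$ has none of size at most $\ell$.*

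*Proof.* Add $\ell$ *apex* nodes, each joined to all other nodes, and count the new edges as scaffold edges. Under $\Omega^\circ$ the new variables are independent standard Gaussians. Define $\Omega_\tau$ as before.

A cut that no scaffold edge crosses has all apex nodes in $S$. If its order is at most $k+\ell$, it has at most $k$ other nodes in $S$. The proofs of (b) and (c) therefore apply unchanged.

The apex nodes form a $k$-generalized FVS for $\Sigma_T$, but not for $\Sigma_0$. Any other set $F$ of at most $\ell$ nodes misses some apex node $z$. The core nodes, each taken with its track neighbors, form $N>\ell$ disjoint sets. One of these sets, say that of $x$, avoids $F$. The node $x$ has more than $k$ track neighbors, all adjacent to $z$. So more than $k$ internally disjoint paths join $x$ and $z$ after $F$ is deleted, and $F$ is not a $k$-generalized FVS. ∎

The proof of Corollary 1 now gives the following.

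**Corollary 2.** *Let $k\ge60$, $1\le\ell\le k$ and $h=\min(p,1/\beta)\ge k^C$. On GGMs with $\lambda_{\max}\le1$ and margin $\beta$ at order $k+\ell$, deciding whether there is a $k$-generalized FVS of size at most $\ell$ needs $n\ge c\beta^{-2}(k+\ell)\log h$ samples. This matches Proposition 1 when $\beta\le p^{-a}$ for a fixed $a>0$.*

## 6 GGMs with a Gap

We now turn to the gap condition and ask for the conditional independence relations themselves. The code lets us hide a single relation while every other conditional covariance stays away from zero. This relation is unfaithful to the undirected graph, in the sense of Soh and Tatikonda (2014). In this section $k\ge2$ and $r=\lfloor k/2\rfloor$.

We need one perturbation bound. Suppose $\Sigma\succeq I$ and $\|\Sigma'-\Sigma\|\le\eta<1$. Then $(1-\eta)\Sigma\preceq\Sigma'\preceq(1+\eta)\Sigma$. Schur complements preserve these inequalities, so
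$$|\Sigma'(a,b\mid S)-\Sigma(a,b\mid S)|\le\eta\sqrt{\Sigma_{aa}\Sigma_{bb}}.\tag{5}$$

**Theorem 3.** *There is an absolute constant $C_0$ such that, for $0<\theta\le q^{-C_0}$, there are GGMs $\Sigma_0$ and $\Sigma_T$ on $\mathcal M\cup\{u,v\}$ with $\lambda_{\max}\le6$ and the following properties. Every conditional covariance of two distinct variables, of any order, is at least $\theta/4$ in absolute value, except that $\Sigma_T(u,v\mid T)=0$. The distributions are the images, under one linear map, of distributions satisfying (3).*

*Proof.* Under $\mathbb P_0$, let $Z_0$, $Z_1$, the coordinates of $K\in\mathbb R^{3r}$, and $W_a$ for $a\in\mathcal M\cup\{u,v\}$ be independent standard Gaussians. Under $\mathbb P_T$, the only change is that $\operatorname{Cov}(W_v,W_s)=\theta/\sqrt{2r}$ for $s\in T$. If $\Delta_T$ denotes this change of covariance, a Gaussian integral gives
$$\mathbb E_0[L_TL_{T'}]=\det(I-\Delta_T\Delta_{T'})^{-1/2}=\Big(1-\theta^2\frac{|T\cap T'|}{2r}\Big)^{-1},$$
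which implies (3). With $\mu^2=(1-\theta)/2$, define
$$X_s=W_s+\frac{Z_0}{\sqrt{2r}}+\delta\langle\phi(s),K\rangle,\qquad X_u=W_u+Z_0+\mu Z_1,\qquad X_v=W_v+Z_0-\mu Z_1 .$$
We introduce $\delta$ and $\theta$ one at a time.

*Step 1: $\delta=\theta=0$.* Conditioning on $Z_1$ and all of $X$ shows that $\nu:=\operatorname{Var}(Z_0\mid X_S)\ge1/(m+3)$ for every $S$. For distinct symbols $s,s'\notin S$, we have $\Sigma(s,s'\mid S)=\nu/(2r)$.

If $u,v\notin S$, then $\Sigma(u,s\mid S)=\nu/\sqrt{2r}$. If $v\in S$, this value is multiplied by $4/3$, because $X_u=\frac43Z_0-\frac13X_v$ plus a variable independent of $Z_0$ and of the other coordinates of $X$. The same holds with $u$ and $v$ exchanged. So all conditional covariances of pairs other than $\{u,v\}$ are at least $q^{-4}$.

*Step 2: $\delta>0$ and $\theta=0$.* Let $\Phi$ have rows $\phi(s)$, and choose $\delta=q^{-O(1)}$ with $\delta^2m\|\Phi\|^2\le q^{-5}$. By (5), the conditional covariances of Step 1 stay above $q^{-4}/2$.

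For $S\subseteq\mathcal M$, let $\Phi_S$ consist of the rows in $S$. Then
$$\Sigma(u,v\mid S)=\operatorname{Var}(Z_0\mid X_S)-\frac12=\frac{2r}{2r+Q(S)}-\frac12,$$
where, by the Woodbury identity,
$$Q(S)=\mathbf 1^\top(I+\delta^2\Phi_S\Phi_S^\top)^{-1}\mathbf 1=|S|-\delta^2\phi(S)^\top(I+\delta^2\Phi_S^\top\Phi_S)^{-1}\phi(S).$$
The subtracted term lies in $[0,1/2]$, and it is at least $\delta^2/2$ when $\phi(S)\ne0$. If $S$ is not a codeword, it follows that $|Q(S)-2r|\ge\delta^2/2$, and hence $|\Sigma(u,v\mid S)|\ge\delta^2/(8m)$.

*Step 3: $\theta>0$.* The covariance matrix changes by at most $2\theta$ in norm. For large $C_0$, (5) shows that all the quantities bounded so far keep at least half their size.

For a codeword $T'$, the residual of $X_u$ given $X_{T'}$ is $W_u+\mu Z_1+\frac12(Z_0-\bar W_{T'})$, with $\bar W_{T'}$ as in Section 3. Taking its covariance with $X_v$ gives
$$\Sigma_0(u,v\mid T')=\frac\theta2,\qquad\Sigma_T(u,v\mid T')=\frac\theta2\Big(1-\frac{|T\cap T'|}{2r}\Big).$$
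The second value is zero for $T'=T$ and at least $\theta/4$ otherwise.

Finally, multiply each $X_s$, $s\in\mathcal M$, by $(2m)^{-1/2}$. The trace becomes at most $6$, and the conditional covariances of $u$ and $v$ do not change. The others remain at least $q^{-O(1)}$, which exceeds $\theta$ for large $C_0$. ∎

**Corollary 3.** *Let $k\ge2$ and $h=\min(p,1/\beta)\ge k^C$. On GGMs with $\lambda_{\max}\le1$ and gap $\beta$ at order $k$, finding all relations $X_a\perp X_b\mid X_S$ with $|S|\le k$ has sample complexity*
$$\Theta\big(\beta^{-2}(\log p+k\log h)\big).$$
*Even deciding whether one given pair satisfies some such relation needs $c\beta^{-2}k\log h$ samples.*

*Proof.* Apply Theorem 3 with $\theta=24\beta$, divide the covariance matrices by $6$, and continue as in Corollary 1. This proves the bound $c\beta^{-2}k\log h$ for both tasks.

For the term $\log p$, take the matrices $\frac12I+\beta(e_1e_j^\top+e_je_1^\top)$ with $2\le j\le p$. They lie in the class and have different relations. Each has divergence $-\frac12\log(1-4\beta^2)=O(\beta^2)$ from $\mathcal N(0,\frac12I)$, so Fano's inequality applies.

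For the upper bound, (2) and a union bound suffice when $h=p$. Otherwise, consider the covariance graph, which joins $a$ and $b$ when $\Sigma_{ab}\ne0$. Thresholding finds it from $O(\beta^{-2}\log p)$ samples. Each row of $\Sigma$ has length at most one, so its degrees are at most $\beta^{-2}$.

Given $a,b,S$, let $U$ be the component of $a$ in the covariance graph restricted to $S\cup\{a,b\}$. If $b\notin U$, then $\Sigma(a,b\mid S)=0$. Otherwise it equals $\Sigma(a,b\mid U\setminus\{a,b\})$. So only connected sets need to be tested.

Walking around a spanning tree shows that there are at most $p\beta^{-4(j-1)}$ connected sets of size $j$. Hence there are at most $(k+2)^3p\beta^{-4(k+1)}$ tests, and (2) completes the proof. ∎

Thus, in this range, the quantity $k\log p$ in the testing step of Soh and Tatikonda can be reduced to $\log p+k\log h$, and no further.

The construction also applies to directed models. The model $\Sigma_0$ is faithful to a complete directed acyclic graph. The model $\Sigma_T$ is faithful to the graph obtained by ordering the nodes as $T,u,v$ and then the rest, and keeping every forward edge except $u\to v$. Indeed, its only nonadjacent pair is d-separated by $T$ and by no other set. After normalization, all nonzero partial correlations have size at least $\beta$. So the bound $c\beta^{-2}k\log h$ also holds for learning the skeleton of a $\beta$-strongly faithful model whose nonadjacent pairs have d-separating sets of size at most $k$. These graphs are dense apart from their isolated nodes.

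## 7 Conclusion

Under a margin condition, the algorithm of Soh and Tatikonda for strong $k$-separability is minimax optimal when $k\ge60$, $\beta$ is polynomially small in $p$, and $\min(p,1/\beta)\ge k^C$. The same holds for learning these graphs and for detecting generalized FVSs of size at most $k$. Under the stronger gap condition and the same restriction on $\min(p,1/\beta)$, we determined the sample complexity of finding all relations of order at most $k$. Our lower bounds do not cover a margin comparable to $\lambda_{\max}$, or FVSs much larger than $k$.

## References

A. A. Amini, B. Aragam and Q. Zhou. Learning general conditional independence structures via the neighbourhood lattice. arXiv:2206.05829, 2022.

A. Anandkumar, V. Y. F. Tan, F. Huang and A. S. Willsky. High-dimensional Gaussian graphical model selection: walk summability and local separation criterion. *Journal of Machine Learning Research*, 13:2293–2337, 2012.

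M. Gao, Y. Wang and B. Aragam. Optimal structure learning and conditional independence testing. arXiv:2507.05689, 2025.

M. Kalisch and P. Bühlmann. Estimating high-dimensional directed acyclic graphs with the PC-algorithm. *Journal of Machine Learning Research*, 8:613–636, 2007.

J. Kelner, F. Koehler, R. Meka and D. Rohatgi. On the power of preconditioning in sparse linear regression. In *FOCS*, 2021.

T. Korhonen, F. V. Fomin and P. Parviainen. Structural perspective on constraint-based learning of Markov networks. In *AISTATS*, 2024.

S. Misra, M. Vuffray and A. Y. Lokhov. Information theoretic optimal learning of Gaussian graphical models. In *COLT*, 2020.

B. K. Natarajan. Sparse approximate solutions to linear systems. *SIAM Journal on Computing*, 24:227–234, 1995.

M. Neykov, J. Lu and H. Liu. Combinatorial inference for graphical models. *Annals of Statistics*, 47:795–827, 2019.

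D. Soh and S. Tatikonda. Testing unfaithful Gaussian graphical models. In *Advances in Neural Information Processing Systems*, 2014.

D. Soh and S. Tatikonda. Identifiability in Gaussian graphical models. arXiv:1806.03665, 2018.

A. B. Tsybakov. *Introduction to Nonparametric Estimation*. Springer, 2009.

W. Wang, M. J. Wainwright and K. Ramchandran. Information-theoretic bounds on model selection for Gaussian Markov random fields. In *ISIT*, 2010.

Y. Wang, M. Gao, W. M. Tai, B. Aragam and A. Bhattacharyya. Optimal estimation of Gaussian (poly)trees. arXiv:2402.06380, 2024.
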